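# Evaluating Worst-case Subpopulation Performance Is Nearly as Hard as Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case subpopulation performance of a model is a single number, so one may hope to estimate it from far fewer labels than it takes to learn where the model fails. We show that no polynomial saving is possible. For *every* distribution of the attributes, even a known one, and *every* class of candidate subpopulations of a given size, we determine the minimax evaluation error up to a subpolynomial factor. It matches the error of estimating the performance on all candidates simultaneously. First-order debiasing with a suitable first stage is therefore nearly optimal, and it remains so under a margin condition. We prove related lower bounds for all bounded convex models of the conditional risk, and for estimating the best error in an arbitrary class of classifiers. Our main tool is a moment-matching inequality that needs no independent coordinates.

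## 1 Introduction

A model that is accurate on average can fail on a sizable group of its users, and this group is rarely known before deployment. Li, Mittal, Namkoong, and Xia [18] propose to audit a model by its average loss on the worst-off $\alpha$-fraction of the population. Let $L\in[0,1]$ be the loss of a fixed model on a random example, let $Z\sim P_Z$ be the attributes that define subpopulations, and let $\mu(Z)=\mathbb E[L\mid Z]$ be the conditional risk. Their estimand is

$$
\mathsf W_\alpha(\mu)=\sup\big\{\mathbb E_Q[\mu(Z)]:\ dQ/dP_Z\le 1/\alpha\big\}. \tag{1}
$$

Their procedure first learns $\mu$, and each of its guarantees is inherited from that step. The error is controlled by a localized Rademacher complexity, by the out-of-sample error of the regression, or by an assumed rate of uniform convergence. The motivating attributes are images and text, for which learning is expensive. This raises a basic question: *must evaluation pay the price of learning?*

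There are good reasons to hope that it need not. Smooth functionals can be estimated polynomially faster than first-order methods allow [22]. If $Z$ is a $D$-dimensional standard Gaussian and $\mu$ is linear, then (1) depends only on the intercept and the norm of the slope. These can be estimated from $O(\sqrt D)$ labels, whereas learning the slope takes order $D$ [14]. Known lower bounds use special classes or adversarial distributions. They leave open that favorable attributes, together with abundant unlabeled data, could make evaluation cheap.

We rule this out. Suppose the worst-off subpopulation is known to lie in a class $\mathcal G$ that contains $e^d$ well-separated sets. Order $d$ labels suffice to search among that many sets. For every $k$, we show that evaluating (1) to a small constant accuracy takes at least $d^{1-1/k}$ labels. The accuracy depends only on $k$ and the separation, and nothing else is assumed about $\mathcal G$ or $P_Z$.

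Sections 2 and 3 give the formulation and a standard upper bound. Section 4 contains the main results: the minimax rate for every class, a matching limit on debiasing, and a lower bound for convex models of $\mu$. Section 5 gives examples, which also show why the exponent $1-1/k$ cannot be replaced by $1$. Section 6 extends the result to agnostic learning. Proofs are in the appendices.

**Related work.** The estimand (1) was studied for training by Duchi, Hashimoto, and Namkoong [8], and for evaluation by Jeong and Namkoong [10], Subbaswamy, Adams, and Saria [23], and Li et al. [18]. The last paper asks for a finite-sample theory of debiasing and for a treatment of structured subpopulations. Our results address both questions from the minimax viewpoint.

Kearns et al. [11] relate subgroup auditing to weak agnostic learning, and Kothari and Livni [13] convert refutation algorithms into agnostic learners. Such reductions allow polynomial overhead, so they do not distinguish $\sqrt d$ labels from $d$. Polynomial savings do occur for noiseless testing [12, 4] and in Gaussian linear and logistic models [14]. Large savings are also possible when labels can be queried adaptively [6, 3]. Blais, Ferreira Pinto, and Harms [5] prove testing lower bounds that are nearly linear in the VC dimension for many classes, but their adversary chooses the distribution.

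Our lower bound belongs to the moment-matching tradition of Lepski, Nemirovski, and Spokoiny [16]; see also [7, 24, 26, 9]. Liang [19] uses this approach to show that certain Besov distances are nearly as hard to estimate as the underlying distribution. These proofs place independent perturbations on many disjoint cells or coordinates. A general class under a fixed distribution offers no such coordinates, and removing this requirement is our main technical contribution.

We borrow three ideas. Anantharam et al. [2] characterize maximal correlation by the Hessian of an entropy difference. Liu and Li [20] combine the Poincaré inequality with polynomials adapted to a distribution, in work on clustering. Acharya et al. [1] match power sums by shifting the constant term of a polynomial.

## 2 Formulation

We observe $n$ i.i.d. copies of $(Z,L)$. The distribution $P_Z$ is arbitrary and known to the analyst, which models unlimited unlabeled data. For a set $\mathcal P$ of laws with this marginal, define

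$$
\mathfrak R_{n,\alpha}(\mathcal P)=\inf_{\widehat W}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big|\widehat W-\mathsf W_\alpha(\mu)\big| .
$$

Our lower bounds use only binary losses. They thus apply to the zero-one loss of any fixed binary classifier with input $Z$.

**Candidate subpopulations.** Let $\mathcal G$ be any nonempty class of measurable sets of probability $\alpha$, and write $w(G)=\mathbb E[L\mid Z\in G]$. For a margin $m\ge0$, let $\mathcal P_m(\mathcal G)$ consist of the laws for which some $G^\star\in\mathcal G$ and $q\in\mathbb R$ satisfy

$$
\mu\ge q+m\ \text{ on }G^\star,\qquad \mu\le q\ \text{ outside }G^\star .
$$

Then $\mathsf W_\alpha(\mu)=w(G^\star)$. The case $m=0$ says only that a worst-off subpopulation belongs to $\mathcal G$.

**Complexity.** Let $\rho(G,G')=P_Z(G\triangle G')/\alpha\in[0,2]$. A family is *$t$-separated* if its pairwise distances exceed $t$. Let $d(t)\in[0,\infty]$ be the supremum of the log-cardinalities of finite $t$-separated subsets of $\mathcal G$, and set

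$$
r_n=\frac1{\sqrt{\alpha n}}+\sup_{t>0}\ \min\Big\{t,\ \sqrt{\frac{t\,d(t)}{\alpha n}}\Big\}. \tag{2}
$$

Unless stated otherwise, $c,C>0$ are universal constants. For $x\ge16$ we write

$$
\omega(x)=\exp\big(C\sqrt{\log x\,\log\log x}\big)=x^{o(1)},
$$

where $C$ may change between occurrences.

## 3 Estimation

The direct approach is to estimate the performance of every candidate and report the largest. The following bound is a standard consequence of chaining (Appendix C).

**Proposition 1.** *Let $\alpha n\ge16$. There is an estimator $\widetilde w$ such that, for every conditional law of $L\in[0,1]$ given $Z$,*

$$
\mathbb E\sup_{G\in\mathcal G}|\widetilde w(G)-w(G)|\le C\log(\alpha n)\,r_n .
$$

Maximizing $\widetilde w$ estimates $\sup_{G}w(G)$ at this rate. It also finds a subpopulation whose performance is equally close to the worst.

**Debiasing.** Let $\widehat\mu$ be a fitted conditional risk whose top $\alpha$-fraction is the set $\widehat G$. The debiased estimator of [18] is a held-out estimate of

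$$
\mathsf W_\alpha(\widehat\mu)+\frac1\alpha\mathbb E\big[\mathbf 1_{\widehat G}(Z)\,(L-\widehat\mu(Z))\big]=w(\widehat G). \tag{3}
$$

The error that remains after debiasing is therefore the *regret* $\mathsf W_\alpha(\mu)-w(\widehat G)$ of the learned subpopulation. To improve on it substantially, a procedure would have to estimate the value in (1) without finding a set that nearly attains it.

## 4 Minimax guarantees

### 4.1 Arbitrary classes of subpopulations

Our main result is proved in Appendix B.

**Theorem 1.** *There is a universal constant $c>0$ such that for every $P_Z$, $\alpha$, $\mathcal G$, $n\ge1$, $t>0$, and every integer $k\ge2$,*

$$
\mathfrak R_{n,\alpha}(\mathcal P_0(\mathcal G))\ \ge\ c\,k^{-3k}\min\Big\{t,\ \sqrt{\frac{t\,d(t)^{1-1/k}}{\alpha n}}\Big\}. \tag{4}
$$

In particular, the error stays above $c\,k^{-3k}t$ as long as $n\le d(t)^{1-1/k}/(\alpha t)$. Optimizing over $k$ and $t$ nearly matches Proposition 1.

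**Corollary 1.** *For every $P_Z$, $\alpha$, $\mathcal G$, and $n$ with $\alpha n\ge16$,*

$$
\frac{r_n}{\omega(\alpha n)}\ \le\ \mathfrak R_{n,\alpha}(\mathcal P_0(\mathcal G))\ \le\ C\log(\alpha n)\,r_n . \tag{5}
$$

One may prefer to assume nothing about $\mu$ and take $\sup_{G\in\mathcal G}w(G)$ as the estimand. The bounds (5) hold for that problem too. The two estimands agree on $\mathcal P_0(\mathcal G)$, and Proposition 1 holds for all laws.

### 4.2 The limits of debiasing

Debiasing is most useful when the regret is of second order, as it is under a positive margin. Even then, evaluation is nearly as hard as search. We prove the following in Appendix C.

**Theorem 2.** *Fix any $P_Z$, $\alpha$, $\mathcal G$, any $m\in[0,1/12]$, and $n$ with $\alpha n\ge16$. There is a procedure that uses $\lceil\omega(\alpha n)\,n\rceil$ observations and returns $\widehat G\in\mathcal G$ such that, for every law in $\mathcal P_m(\mathcal G)$,*

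$$
\mathsf W_\alpha(\mu)-w(\widehat G)\ \le\ \omega(\alpha n)\ \mathfrak R_{n,\alpha}(\mathcal P_m(\mathcal G))
$$

*with probability at least $9/10$.*

Estimating $w(\widehat G)$ on $n$ further observations adds an error of order $(\alpha n)^{-1/2}$, which every estimator incurs. By (3), first-order debiasing with first stage $\widehat\mu=\mathbf 1_{\widehat G}$ is thus minimax up to subpolynomial factors in accuracy and sample size. In contrast with smooth functionals [22], higher-order corrections cannot give a polynomial gain for any class or distribution.

### 4.3 Convex model classes

Li et al. [18] place their structural assumptions on the conditional risk. Let $\mathcal H$ be any convex class of measurable functions with values in $[0,1]$ that contains the constant $1/2$. Let $\mathcal P(\mathcal H)$ consist of the laws with $\mu\in\mathcal H$.

**Theorem 3.** *For every integer $k\ge2$ and $\tau\in(0,1)$ there is $c=c(k,\tau)>0$ with the following property, for all $P_Z$ and $\mathcal H$. Suppose that for some $b\in(0,1/2]$, the class contains $e^d\ge2$ functions that satisfy $|h-1/2|\le b$ and have pairwise $L^2(P_Z)$ distances at least $\tau b$. Then for every $n$ there is a level $\alpha\in[c,1]$ such that*

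$$
\mathfrak R_{n,\alpha}(\mathcal P(\mathcal H))\ \ge\ c\,\min\Big\{b,\ \sqrt{d^{1-1/k}/n}\Big\}.
$$

The proof is in Appendix D. With $b=1/2$ the amplitude condition is automatic, and $d$ can be the packing entropy of $\mathcal H$ at scale $\tau/2$. Least squares over a maximal packing learns $\mu$ to error $O(\tau)$ from $O(d/\tau^2)$ observations. Theorem 3 says that estimating the curve $\alpha\mapsto\mathsf W_\alpha(\mu)$ to a small constant accuracy takes at least $d^{1-1/k}$ observations.

The level cannot be prescribed in advance. If every $h\in\mathcal H$ is at least $1/2$ on a fixed set $G$ and at most $1/2$ elsewhere, then at level $\alpha=P_Z(G)$ the estimand is simply the mean $w(G)$.

### 4.4 Moment matching without independent coordinates

All three theorems rest on one inequality. For a function $g$ with $|g|\le1$, let $P_g$ be the law under which $Z\sim P_Z$ and $L\mid Z$ is Bernoulli with mean $(1+g(Z))/2$. Given a prior $\pi$ on such functions and a probability vector $a$, draw $g_j$ i.i.d. from $\pi$ and define

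$$
g_a=\sum_j a_jg_j,\qquad \mathbb P^n_a=\mathbb E\big[P_{g_a}^{\otimes n}\big],\qquad p_i(a)=\sum_j a_j^{\,i}.
$$

A *$k$-path* is a continuously differentiable path $(a(s))_{s\in[0,1]}$ of probability vectors, of $\ell_1$-length at most $2$, along which $p_1,\dots,p_{k-1}$ are constant.

**Proposition 2.** *Let $\mathcal M$ be any finite set of $e^d\ge2$ measurable functions with $|g|\le1/4$ and $L^2(P_Z)$ diameter at most $\Delta>0$. There is a prior $\pi$ on $\mathcal M$ with $\max_g\pi(g)\le e^{-d/2}$ such that, for all $n\ge1$, all $k\ge2$, and every $k$-path,*

$$
\mathrm{TV}\big(\mathbb P^n_{a(0)},\mathbb P^n_{a(1)}\big)\le\Big(\frac{48\,k\,n\Delta^2}{d^{1-1/k}}\Big)^{k/2}. \tag{6}
$$

The choice of prior matters. If $\mathcal M$ splits into clusters that are easy to detect, then under the uniform prior the data may reveal each weight $a_j$ separately. We instead maximize the entropy of the prior minus twice its mutual information with a large auxiliary sample. The second-order optimality condition gives a Poincaré inequality for that sample. Iterating it shows that every test based on a smaller, noisier sample is close to a polynomial of degree $k-1$, and such polynomials have constant mean along a $k$-path. Appendix A gives the proof.

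## 5 Case studies

**Halfspaces.** Let $Z\sim N(0,I_D)$ with $D\ge2$, let $\alpha=1/2$, and let $\mathcal G$ consist of the halfspaces through the origin. Here $\rho$ is $2/\pi$ times the angle between the normals. By a volume comparison, for every $t\le1/2$ there is a $t$-separated family of diameter at most $4t$ and log-cardinality at least $cD$. Theorem 1 shows that small constant accuracy requires $D^{1-1/k}$ labels, up to a constant factor.

For a margin $m\in(0,1/12]$ and $n\ge D/m^2$, Lemma 2 in Appendix B with $\gamma=3m$ gives

$$
\mathfrak R_{n,1/2}(\mathcal P_m(\mathcal G))\ge c_k\,\frac{D^{1-1/k}}{mn}.
$$

Thus an error of order $n^{-1/2}$ is out of reach until $n$ is nearly $D^2/m^2$, although the class has only $D-1$ parameters.

**Polynomial entropy.** Suppose $\alpha$ is fixed and $d(t)=t^{-p+o(1)}$ as $t\to0$. Corollary 1 gives the minimax rate

$$
n^{-\min\{1/2,\ 1/(1+p)\}+o(1)}.
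$$

No other feature of the class affects the exponent. In particular, root-$n$ evaluation is impossible whenever $p>1$.

**Finitely many categories.** Let $Z$ be uniform on $D$ points, with $D$ even, and let $\mathcal G$ contain all sets of $D/2$ points. Then $d(1/2)\ge cD$. If $n/D^{1-1/j}\to\infty$, the number of categories observed at least $j$ times diverges. Averaging the product of the first $j$ losses over these categories estimates $\mathbb E\mu^j$ consistently. By polynomial approximation, finitely many moments determine $\mathsf W_{1/2}$ to any fixed accuracy $\varepsilon$. Hence $D^{1-c(\varepsilon)}$ labels suffice for large $D$, and (4) would be false with $d(t)$ in place of $d(t)^{1-1/k}$.

**Nearly linear models.** Let $Z\sim N(0,I_D)$, and let $\mathcal H$ be the convex hull of the functions $\frac12+\frac12\operatorname{clip}_{[-1,1]}(\tau v^\top Z)$ with $\|v\|\le1$. Its entropy at scale $c\tau$ is at least $cD$. Every member is within $Ce^{-1/(4\tau^2)}$ of a linear function in $L^2$. Estimating $\|\mathbb E[LZ]\|^2$ by a U-statistic, as in [14], therefore recovers $\alpha\mathsf W_\alpha$ to this order of accuracy from $O_\tau(\sqrt D)$ labels.

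Theorem 3 shows that this saving ends at a finer constant accuracy. The example also shows that for $k\ge3$, the constant $c(k,\tau)$ must be exponentially small in $\tau^{-2}$.

## 6 Connections to agnostic learning and tolerant testing

The same question arises in learning theory: can one estimate how well a class fits the data without fitting it [12, 14]? Let $L$ now be a binary label, let $\mathcal G$ be any nonempty class of measurable sets, of arbitrary sizes, and define

$$
\mathrm{opt}=\inf_{G\in\mathcal G}\mathbb P\big(L\ne\mathbf 1_G(Z)\big).
$$

**Theorem 4.** *Define $\rho$, $d$, and $r_n$ with $\alpha=1$. For every $P_Z$ and $\mathcal G$, the minimax mean absolute error for estimating $\mathrm{opt}$, over all conditional laws of the label, satisfies (4) and (5). The lower bounds hold even if the Bayes classifier is promised to lie in $\mathcal G$.*

Estimating $\mathrm{opt}$ is the sample-based form of distance approximation, or tolerant testing, with random labels. The upper bound in (5) is also an upper bound on the excess risk of agnostic learning. So for no class and no distribution is distance approximation polynomially more accurate than agnostic learning.

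## 7 Discussion

Up to subpolynomial factors, the cost of evaluating worst-case subpopulation performance is set by the metric entropy of the candidate subpopulations. Neither unlabeled data nor further debiasing removes this cost. To lower it, the analyst must narrow the candidates, assume more about the conditional risk, or choose which labels to collect.

Several questions remain. Section 5 shows that some unbounded loss in the lower bound (5) is necessary, but we do not know whether $\omega$ can be replaced by a power of the logarithm. Theorem 2 assumes a gap around the threshold, which differs from the positive-density condition in [18]. The constant in Theorem 3 comes from a compactness argument and is not explicit. Finally, our results concern the number of labels, and the procedures in our upper bounds need not be computationally efficient.

## A Proof of Proposition 2

Write an observation as $x=(z,y)$ with $y=2L-1$. Let $\nu$ be the product of $P_Z$ and the uniform law on $\{-1,1\}$, so that $dP_g/d\nu=1+yg(z)$. Set

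$$
N=\frac{d}{32\Delta^2}.
$$

We may assume $n\le2N$, since otherwise the right side of (6) exceeds one.

For a function $F$ of finite point configurations $\zeta$, let $\nabla_xF(\zeta)=F(\zeta+\delta_x)-F(\zeta)$, and let $\nabla^j_{\mathbf x}=\nabla_{x_1}\cdots\nabla_{x_j}$. We use the Fock space identity and the Poincaré inequality [15, Theorems 18.6 and 18.7]. If $\mathcal D$ is a Poisson process with finite intensity measure $\Lambda$ and $\mathbb EF(\mathcal D)^2<\infty$, then

$$
\mathbb EF(\mathcal D)^2=\sum_{j\ge0}\frac1{j!}\int\big(\mathbb E\nabla^j_{\mathbf x}F(\mathcal D)\big)^2\,d\Lambda^j, \tag{7}
$$

$$
\operatorname{Var}F(\mathcal D)\le\int\mathbb E\big(\nabla_xF(\mathcal D)\big)^2\,d\Lambda. \tag{8}
$$

### A.1 Choosing the prior

Let $Q_g$ be the law of a Poisson process with intensity $NP_{2g}$. Since $dP_{2g}/d\nu\in[1/2,3/2]$,

$$
\mathrm{KL}(Q_g\|Q_{g'})=N\,\mathrm{KL}(P_{2g}\|P_{2g'})\le N\chi^2(P_{2g}\|P_{2g'})\le8N\Delta^2=d/4 .
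$$

For a prior $\pi$ on $\mathcal M$, let $H(\pi)$ be its entropy. Let $I(\pi)$ be the mutual information between $g\sim\pi$ and $\mathcal D\sim Q_g$, and let $Q_\pi$ be the marginal law of $\mathcal D$. The last display gives $I(\pi)\le d/4$.

Choose $\pi$ to maximize the continuous function $J=H-2I$. Comparison with the uniform prior gives $J(\pi)\ge d/2$.

On the support of $\pi$, put $\psi(g)=-\log\pi(g)-2\,\mathrm{KL}(Q_g\|Q_\pi)$. For every $\pi'\ll\pi$,

$$
J(\pi')=\mathbb E_{\pi'}\psi-\mathrm{KL}(\pi'\|\pi)+2\,\mathrm{KL}(Q_{\pi'}\|Q_\pi).
$$

Take $\pi'=(1+su)\pi$, where $\mathbb E_\pi u=0$ and $|s|$ is small. Then $dQ_{\pi'}/dQ_\pi=1+sv$ for the bounded function $v=\mathbb E[u(g)\mid\mathcal D]$. Hence

$$
J(\pi')-J(\pi)=s\,\mathbb E[u\psi]+s^2\Big(\mathbb Ev^2-\tfrac12\mathbb Eu^2\Big)+O(|s|^3).
$$

The linear term must vanish for all $u$. So $\psi$ equals the constant $J(\pi)$ on the support, and $\pi(g)\le e^{-J(\pi)}\le e^{-d/2}$. The quadratic term must be nonpositive, so

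$$
\operatorname{Var}\mathbb E[u(g)\mid\mathcal D]\le\tfrac12\operatorname{Var}u(g)\qquad\text{for all }u. \tag{9}
$$

### A.2 A Poincaré inequality for the mixture

Take independent copies $(g_j,\mathcal D_j)$ of $(g,\mathcal D)$, one for each coordinate of $a$, and write $\mathbf g=(g_j)$. Retain each point of $\mathcal D_j$ independently with probability $a_j$, and let $\mathcal D_a$ be the superposition of the retained points. Given $\mathbf g$, this is a Poisson process with intensity $NP_{2g_a}$.

The conditional expectation operator in (9) preserves constants and maps centered functions to centered functions with norm at most $2^{-1/2}$. Its tensor powers have the same property; this is the tensorization of maximal correlation [25]. Passing from $(\mathcal D_j)$ to $\mathcal D_a$ can only decrease the norm. Thus (9) holds for the pair $(\mathbf g,\mathcal D_a)$.

Taking adjoints gives $\operatorname{Var}\mathbb E[F(\mathcal D_a)\mid\mathbf g]\le\frac12\operatorname{Var}F(\mathcal D_a)$ for square-integrable $F$. The law of total variance and (8) now give

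$$
\operatorname{Var}F(\mathcal D_a)\le2\,\mathbb E\operatorname{Var}\big(F(\mathcal D_a)\mid\mathbf g\big)\le3N\int\mathbb E\big(\nabla_xF(\mathcal D_a)\big)^2\,d\nu . \tag{10}
$$

### A.3 Smoothing a test

Fix a measurable function $f$ of configurations with values in $[0,1]$. Let $\lambda=n/(2N)$, and let $\zeta_\lambda$ retain each point of $\zeta$ independently with probability $\lambda$. Let $\Xi$ be an independent Poisson process with intensity $n\nu/2$, and define

$$
F(\zeta)=\mathbb Ef(\zeta_\lambda+\Xi).
$$

Given $\mathbf g$, the process $(\mathcal D_a)_\lambda+\Xi$ is Poisson with intensity $\frac n2P_{2g_a}+\frac n2\nu=nP_{g_a}$. So $\mathbb EF(\mathcal D_a)$ is the mean of $f$ in the Poissonized version of $\mathbb P_a^n$.

Each added point survives with probability $\lambda$, so $\nabla^k_{\mathbf x}F(\zeta)=\lambda^k\,\mathbb E\nabla^k_{\mathbf x}f(\zeta_\lambda+\Xi)$. Apply (7) to $\Xi$ with $\zeta_\lambda$ fixed, keep only the $k$th term, and then use Jensen's inequality. For every $\zeta$, this yields

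$$
\int\big(\nabla^k_{\mathbf x}F(\zeta)\big)^2\,d\nu^k\le k!\Big(\frac{2\lambda^2}{n}\Big)^k=k!\Big(\frac n{2N^2}\Big)^k. \tag{11}
$$

### A.4 Approximation by polynomials

By a *polynomial* we mean a function

$$
q(\zeta)=\sum_{j=1}^{k-1}\ \sum_{(x_1,\dots,x_j)}u_j(x_1,\dots,x_j),
$$

where each $u_j$ is bounded and symmetric. The inner sum runs over ordered $j$-tuples of points of $\zeta$, chosen without replacement. The factorial moment formula for Poisson processes gives

$$
\mathbb Eq(\mathcal D_a)=\sum_{j=1}^{k-1}N^j\int u_j(\mathbf x)\ \mathbb E\prod_{i=1}^j\big(1+2y_i\,g_a(z_i)\big)\,d\nu^j .
$$

Since the coordinates of $\mathbf g$ are i.i.d., this is a symmetric polynomial in $a$ of degree at most $k-1$. It is therefore a function of $p_1(a),\dots,p_{k-1}(a)$, and it is constant along a $k$-path.

Fix $s_0$ and put $a=a(s_0)$. We choose $q$ so that $R=F-q$ satisfies

$$
\mathbb E\nabla^j_{\mathbf x}R(\mathcal D_a)=0\qquad\text{for all }\mathbf x\text{ and }1\le j\le k-1. \tag{12}
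$$

This system is triangular. The operator $\nabla^j_{\mathbf x}$ annihilates the terms of $q$ of degree below $j$, and it maps the term of degree $j$ to $j!\,u_j(\mathbf x)$. So (12) determines $u_{k-1},\dots,u_1$ in turn. They are symmetric and bounded, because $F$ is bounded and the number of points of $\mathcal D_a$ has moments of all orders.

Let $A_j=\int\mathbb E(\nabla^j_{\mathbf x}R(\mathcal D_a))^2\,d\nu^j$. Applying (10) to the centered functions in (12) gives $A_j\le3NA_{j+1}$ for $1\le j<k$. Since $\nabla^kq=0$, the bound (11) applies to $A_k$. Therefore

$$
A_1\le\frac1{3N}\Big(\frac{3kn}{2N}\Big)^k. \tag{13}
$$

### A.5 Differentiating along the path

Keep $q$ and $R$ fixed, and let $\dot g=\sum_j\dot a_j(s_0)g_j$. Since $\sum_j\dot a_j=0$, we have $\|\dot g\|_{L^2}\le\Delta\|\dot a(s_0)\|_1$.

Given $\mathbf g$, the mean of $R(\mathcal D_{a(s)})$ is the series $e^{-N}\sum_i\frac{N^i}{i!}\int R\,dP_{2g_{a(s)}}^{\otimes i}$. We may differentiate it term by term, because $R$ grows at most polynomially in the number of points. The mean of $q$ is constant along the path, and $y\dot g(z)$ has $\nu$-integral zero. Hence

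$$
\frac d{ds}\mathbb EF(\mathcal D_{a(s)})\Big|_{s_0}=\frac d{ds}\mathbb ER(\mathcal D_{a(s)})\Big|_{s_0}=2N\,\mathbb E\int\nabla_xR(\mathcal D_a)\,y\,\dot g(z)\,d\nu .
$$

By Cauchy–Schwarz, the absolute value is at most $2N\Delta\sqrt{A_1}\,\|\dot a(s_0)\|_1$. Insert (13) and integrate over $s_0$. Since the path has length at most $2$,

$$
\big|\mathbb EF(\mathcal D_{a(1)})-\mathbb EF(\mathcal D_{a(0)})\big|\le4\Delta\sqrt{\frac N3}\Big(\frac{3kn}{2N}\Big)^{k/2}\le\frac12\Big(\frac{48kn\Delta^2}{d^{1-1/k}}\Big)^{k/2}.
$$

Finally, let $\varphi$ be any $[0,1]$-valued test of $n$ observations. Let $f(\zeta)$ be its average over ordered $n$-tuples drawn from $\zeta$ without replacement, and set $f(\zeta)=0$ if $\zeta$ has fewer than $n$ points. Then

$$
\mathbb EF(\mathcal D_a)=\mathbb P(\mathrm{Poisson}(n)\ge n)\int\varphi\,d\mathbb P^n_a .
$$

The first factor is at least $1/2$, which proves (6). ∎

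## B Proof of Theorem 1 and its consequences

Write $\beta_k=\frac12(k+1)^{-2k}$.

**Lemma 1.** *For each $k\ge2$ there is a $k$-path $(a_0(s),\dots,a_{k-1}(s))$ with $a_0(s)\ge2/3$ for all $s$ and $a_0(1)-a_0(0)\ge\beta_k$.*

*Proof.* Let $B=(k+1)^2$ and $\Pi(x)=(x-B)\prod_{j=1}^{k-1}(x-j)$. At the points $\frac12,\frac32,\dots,k-\frac12$, the values of $\Pi$ alternate in sign and have modulus at least $(B-k)/4>1$. Also $\Pi(B)=0$ and $\Pi(B+1)>1$.

Hence, for $s\in[0,1]$, the polynomial $\Pi-s$ has a root $x_0(s)\in[B,B+1)$ and a root $x_j(s)\in(j-\frac12,j+\frac12)$ for each $1\le j<k$. These are all its roots, and they are simple. Each is smooth and monotone in $s$, since $\dot x_j=1/\Pi'(x_j)\ne0$.

Only the constant coefficient depends on $s$. By Newton's identities, the first $k-1$ power sums of the roots are constant. In particular, their sum is $\Sigma=B+k(k-1)/2\le3B/2$.

Put $a_j=x_j/\Sigma$. Then $a_0\ge2/3$, and monotonicity bounds the length of the path by $2$. Finally, $x_0(1)-B=\prod_{j=1}^{k-1}(x_0(1)-j)^{-1}\ge B^{-(k-1)}$, so $a_0(1)-a_0(0)\ge\frac23B^{-k}\ge\beta_k$. ∎

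**Lemma 2.** *Suppose $\mathcal G$ contains a finite $t$-separated family of $e^d\ge2$ sets with diameter at most $4t$. Let $k\ge2$, $0<\gamma\le1/4$, and $m\le\gamma/3$. If*

$$
\alpha n\gamma^2t\le10^{-6}k^{-5}d^{1-1/k}, \tag{14}
$$

*then $\mathfrak R_{n,\alpha}(\mathcal P_m(\mathcal G))\ge\beta_k\gamma t/32$.*

*Proof.* Apply Proposition 2 to the functions $\gamma(2\cdot\mathbf 1_G-1)$, with $\Delta^2=16\gamma^2\alpha t$ and the path from Lemma 1. By (14),

$$
\mathrm{TV}(\mathbb P^n_{a(0)},\mathbb P^n_{a(1)})\le(768\cdot10^{-6}k^{-4})^{k/2}\le\beta_k/32 .
$$

Let $G_0,\dots,G_{k-1}$ be the i.i.d. sets drawn from $\pi$, and let $\mu=(1+g_a)/2$. Since $a_0\ge2/3$, we have $\mu\ge\frac12+\frac\gamma6$ on $G_0$ and $\mu\le\frac12-\frac\gamma6$ elsewhere. So every realization belongs to $\mathcal P_m(\mathcal G)$, with worst-off subpopulation $G_0$. The sets have equal probability, so $P_Z(G_0\setminus G_j)=\alpha\rho(G_0,G_j)/2$. It follows that

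$$
\mathsf W_\alpha(\mu)=\frac{1+\gamma}2-\frac\gamma2\,S,\qquad S=\sum_{j\ge1}a_j\,\rho(G_0,G_j)\in[0,4t]. \tag{15}
$$

The prior mean of $S$ is $(1-a_0)\,\mathbb E\rho(G_0,G_1)$. Moreover $\mathbb E\rho(G_0,G_1)\ge t(1-e^{-d/2})\ge t/4$. The prior means of $S$ at the two ends of the path thus differ by at least $\beta_kt/4$.

Any estimator of $S$ may be clipped to $[0,4t]$. Its means at the two ends then differ by at most $4t\cdot\beta_k/32=\beta_kt/8$. Under one of the two priors, its mean absolute error is therefore at least $\beta_kt/16$. Now use (15). ∎

### B.1 Proof of Theorem 1

Let $d_{\rm loc}(t)$ be the supremum of the log-cardinalities of finite $t$-separated subsets of $\mathcal G$ with diameter at most $4t$.

Let $\mathcal B_0\subset\mathcal G$ be finite and $t$-separated, with diameter at most $T$. Put $t_j=2^jt$, and let $\mathcal B_{j+1}$ be a maximal $t_{j+1}$-separated subset of $\mathcal B_j$. Assign each member of $\mathcal B_j$ to a member of $\mathcal B_{j+1}$ within distance $t_{j+1}$. Each resulting cell is $t_j$-separated and has diameter at most $4t_j$. Also $\mathcal B_j$ is a singleton once $t_j\ge T$. Therefore

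$$
\log|\mathcal B_0|\le\sum_{j\ge0:\ t_j<T}d_{\rm loc}(t_j). \tag{16}
$$

Assume $d(t)>0$, as otherwise there is nothing to prove. By (16), some $j$ satisfies $d_{\rm loc}(t_j)\ge2^{-j-1}d(t)$. Write $d=d_{\rm loc}(t_j)$; if this is infinite, use arbitrarily large finite families. Then $t_j\ge t$ and $t_jd^{1-1/k}\ge\frac12t\,d(t)^{1-1/k}$. Apply Lemma 2 at scale $t_j$ with $m=0$ and

$$
\gamma=\min\Big\{\frac14,\ \Big(\frac{10^{-6}k^{-5}d^{1-1/k}}{\alpha nt_j}\Big)^{1/2}\Big\}.
$$

Since $\beta_kk^{-5/2}\ge c\,k^{-3k}$, we obtain (4). ∎

### B.2 Proof of Corollary 1

The upper bound follows from Proposition 1. For the lower bound, fix $G\in\mathcal G$ and $m\le1/12$. Compare Bernoulli losses with means $\frac12+(m+\theta)\mathbf 1_G$, for $\theta=0$ and $\theta=c(\alpha n)^{-1/2}$. The Kullback–Leibler divergence between the samples is at most $C\alpha n\theta^2$. Le Cam's two-point method [17] gives

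$$
\mathfrak R_{n,\alpha}(\mathcal P_m(\mathcal G))\ge c(\alpha n)^{-1/2}. \tag{17}
$$

Only $t<2$ contributes to (2). Replacing $d(t)$ by $\min\{d(t),\alpha nt\}\le2\alpha n$ does not change the minimum there. Consequently,

$$
\min\Big\{t,\sqrt{\frac{t\,d(t)^{1-1/k}}{\alpha n}}\Big\}\ge(2\alpha n)^{-1/(2k)}\min\Big\{t,\sqrt{\frac{t\,d(t)}{\alpha n}}\Big\}.
$$

Choose

$$
k=1+\Big\lceil\sqrt{\log(\alpha n)/\log\log(\alpha n)}\,\Big\rceil . \tag{18}
$$

Both $k^{3k}$ and $(\alpha n)^{1/(k-1)}$ are then at most $\omega(\alpha n)$. Combining (4) and (17) completes the proof. ∎

### B.3 Proof of Theorem 4

Use the priors from Lemma 2 with $\alpha=1$. Equal set sizes were needed there only to express $\mathsf W_\alpha$ in terms of $S$. The Bayes classifier is $\mathbf 1_{G_0}$, and

$$
\mathrm{opt}=\tfrac12-\tfrac12\,\mathbb E\big[g_a(Z)(2\cdot\mathbf 1_{G_0}(Z)-1)\big]=\frac{1-\gamma}2+\gamma S .
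$$

So the lower bound for estimating $S$ applies, and Section B.1 gives (4). The analogue of (17) follows by comparing $\mu=\frac12+\theta(2\cdot\mathbf 1_G-1)$ for $\theta=0$ and $\theta=cn^{-1/2}$.

For the upper bound, repeat the proof of Proposition 1 with the empirical classification error in place of $\widehat w$. That proof applies because the losses of two classifiers differ by at most $\mathbf 1_{G\triangle G'}$. ∎

## C Proof of upper bounds

Let $\widehat w(G)=(\alpha n)^{-1}\sum_iL_i\mathbf 1_G(Z_i)$ and $X(G)=\widehat w(G)-w(G)$. An increment $X(G)-X(G')$ is an average of centered i.i.d. variables bounded by $2/\alpha$, each with variance at most $\rho(G,G')/\alpha$.

Let $\mathcal B_0$ be a finite $t$-separated family that contains $G^\circ$ and lies within distance $T$ of it. Construct the sets $\mathcal B_j$ as in Section B.1, keeping $G^\circ$ in each. At level $j$ there are at most $|\mathcal B_j|$ links, each of length at most $2t_j$. Bernstein's maximal inequality gives

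$$
\mathbb E\max_{G\in\mathcal B_0}|X(G)-X(G^\circ)|\le C\sum_{j:\ t_j<T}\Big(\sqrt{\frac{t_j\log(2|\mathcal B_j|)}{\alpha n}}+\frac{\log(2|\mathcal B_j|)}{\alpha n}\Big). \tag{19}
$$

### C.1 Proof of Proposition 1

For $t>r_n$, the definition (2) gives $d(t)\le\alpha nr_n^2/t$. So a maximal $2r_n$-separated family $\mathcal B_0\subset\mathcal G$ is finite. Let $\widetilde w(G)$ be the value of $\widehat w$ at a nearest member of $\mathcal B_0$. Since $|w(G)-w(G')|\le\rho(G,G')$, this approximation costs at most $2r_n$.

Apply (19) with $T=2$. There are at most $C\log(\alpha n)$ terms, each at most $Cr_n$. Finally, $\mathbb E|X(G^\circ)|\le(\alpha n)^{-1/2}\le r_n$. ∎

### C.2 Proof of Theorem 2

We first show that accurate evaluation forces small local entropy. We then apply the usual localization argument for empirical risk minimization [21].

Choose $k$ as in (18), and put

$$
u=C\beta_k^{-1}\,\mathfrak R_{n,\alpha}(\mathcal P_m(\mathcal G)).
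$$

By (17), we can fix $C>32$ so that $u\ge(\alpha n)^{-1/2}$. It suffices to find a set with regret at most $9u$, so assume $u<1/2$.

For $t\in[4u,2]$, let $\gamma=\max\{3m,u/t\}\le1/4$. Since $\gamma t\ge u$, the conclusion of Lemma 2 is false. Hence (14) fails for every family to which that lemma applies. This gives $d_{\rm loc}(t)\le x^{1+1/(k-1)}$ with $x=10^6k^5\alpha n\gamma^2t$, and therefore

$$
d_{\rm loc}(t)\le\omega_0\,\alpha n\,(m^2t+u^2/t)
$$

for a factor $\omega_0$ of the form $\omega(\alpha n)$. This bound is trivial for $t>2$. By (16), if $t\ge4u$, every $t$-separated family of diameter at most $2T$ has log-cardinality at most

$$
C\omega_0\,\alpha n\,(m^2T+u^2/t). \tag{20}
$$

Let $\mathcal N$ be a maximal $4u$-separated subset of $\mathcal G$, which is finite by (20). Using $n'\ge\omega_0n$ observations, let $\widehat G$ maximize $\widehat w$ over $\mathcal N$. Fix $G^\circ\in\mathcal N$ within distance $4u$ of $G^\star$.

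For $T\in[4u,4]$, apply (19) with sample size $n'$ to the ball of radius $T$ around $G^\circ$ in $\mathcal N$. By (20) and $\alpha nu^2\ge1$, each term is at most $C\sqrt{\omega_0n/n'}\,(mT+u)$. Summing over the levels, and then over dyadic values of $T$, gives

$$
\mathbb E\max_{G\in\mathcal N}\frac{|X(G)-X(G^\circ)|}{m\rho(G,G^\circ)+u}\le C\log^2(\alpha n)\sqrt{\frac{\omega_0n}{n'}}.
$$

For $n'=\lceil\omega(\alpha n)n\rceil$ with a large enough constant, the right side is at most $1/40$. So the maximum is at most $1/4$ with probability at least $9/10$.

Write $\mathrm{reg}(G)=w(G^\star)-w(G)$. The margin condition gives $\mathrm{reg}(G)\ge m\rho(G,G^\star)/2$. On the event above, $\widehat w(\widehat G)\ge\widehat w(G^\circ)$ implies

$$
\mathrm{reg}(\widehat G)\le\mathrm{reg}(G^\circ)+\tfrac14\big(m\rho(\widehat G,G^\circ)+u\big)\le4u+\tfrac14\big(2\,\mathrm{reg}(\widehat G)+4mu+u\big).
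$$

Since $m\le1/12$, we conclude that $\mathrm{reg}(\widehat G)\le9u$. ∎

## D Proof of Theorem 3

We show that some high moment of the conditional risk is hard to estimate, and then recover that moment from finitely many values of $\mathsf W_\alpha$. The constants $M,c_1,c_2,\delta,J$ below depend only on $k$ and $\tau$.

Write the given functions as $\frac12+b\xi$, where $|\xi|\le1$ and the $\xi$ have pairwise distances at least $\tau$. For $0<\gamma\le b/2$, to be chosen later, apply Proposition 2 to the functions $\gamma\xi$ with $\Delta=2\gamma$. Draw $\xi_j$ i.i.d. from the resulting prior and put $\xi_a=\sum_ja_j\xi_j$. By convexity, $\mu=(1+\gamma\xi_a)/2$ belongs to $\mathcal H$.

**A nonzero cumulant.** Let $\kappa_i(z)$ be the $i$th cumulant of $\xi_1(z)$ under the prior. Since $\mathbb P(\xi_1\ne\xi_2)\ge1/4$,

$$
\mathbb E\kappa_2(Z)=\tfrac12\mathbb E\|\xi_1-\xi_2\|_{L^2}^2\ge\tau^2/8 .
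$$

As $\kappa_2\le1$, the event $\kappa_2(Z)\ge\tau^2/16$ has probability at least $\tau^2/16$.

Every nondegenerate law on $[-1,1]$ has a nonzero cumulant of order at least $k$. Otherwise its log-moment generating function would be a polynomial on $\mathbb R$, by analyticity. That function grows at most linearly, so it would be linear, and the variance would vanish.

The laws on $[-1,1]$ with variance at least $\tau^2/16$ form a weakly compact set, on which cumulants are continuous. So there is an $M$ for which $\sum_{i=k}^M\kappa_i^2$ is bounded away from zero on this set. Consequently, whatever the value of $\gamma$, some $\ell\in\{k,\dots,M\}$ satisfies

$$
\mathbb E\kappa_\ell(Z)^2\ge c_1>0 .
$$

**Moving one power sum.** Fix a probability vector with $2\ell$ distinct positive coordinates. The Jacobian of $a\mapsto(p_1,\dots,p_{2\ell})$ there is a nonzero multiple of a Vandermonde determinant. By the inverse function theorem, there is a smooth path of probability vectors $a(s)$, $|s|\le\delta$, with two properties: $p_\ell(a(s))=p_\ell(a(0))+s$, and the other power sums up to order $2\ell$ are constant.

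Choose one $\delta>0$ that works for all $\ell\le M$ and makes each path have length at most $2$. After reparametrization, each half of the path is a $k$-path.

Let $\Theta=\int\xi_a^{2\ell}\,dP_Z\in[0,1]$. The $i$th cumulant of $\xi_a(z)$ is $p_i(a)\kappa_i(z)$. The moment–cumulant formula gives the prior mean

$$
T(s)=\mathbb E\Theta=\sum_{\sigma}\ \mathbb E\prod_{B\in\sigma}p_{|B|}(a(s))\,\kappa_{|B|}(Z),
$$

where $\sigma$ ranges over the partitions of $\{1,\dots,2\ell\}$. This is a quadratic in $s$ with leading coefficient $\frac12\binom{2\ell}{\ell}\mathbb E\kappa_\ell(Z)^2\ge c_1$. Hence one of $|T(\delta)-T(0)|$ and $|T(-\delta)-T(0)|$ is at least $c_1\delta^2$.

Now choose

$$
\gamma=\min\Big\{b/2,\ c_2\sqrt{d^{1-1/k}/n}\Big\},
$$

with $c_2$ small enough that (6) is at most $c_1\delta^2/2$. Comparing means as in Lemma 2 shows that every estimator of $\Theta$ has mean absolute error at least $c_1\delta^2/4$ under one of these priors.

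**Recovering the moment.** Let $V:(0,1)\to[-1,1]$ be the decreasing quantile function of $\xi_a(Z)$. The supremum in (1) is an average of upper quantiles, so

$$
\Phi(\alpha):=\int_0^\alpha V(v)\,dv=\frac\alpha\gamma\big(2\mathsf W_\alpha(\mu)-1\big).
$$

For an integer $J$, the average of $V$ over the $i$th interval of length $1/J$ is $V_i=J[\Phi(i/J)-\Phi((i-1)/J)]$. The function $V$ is monotone, and $x^{2\ell}$ is $2\ell$-Lipschitz on $[-1,1]$. Therefore

$$
\Big|\Theta-\frac1J\sum_{i=1}^JV_i^{2\ell}\Big|\le\frac{4M}J .
$$

Suppose each $\mathsf W_{i/J}(\mu)$ can be estimated with mean absolute error at most $\varepsilon$ on $\mathcal P(\mathcal H)$. Then each $V_i$ can be estimated, with values in $[-1,1]$, to mean absolute error $4J\varepsilon/\gamma$. This gives an estimator of $\Theta$ with error at most $4M/J+8MJ\varepsilon/\gamma$.

Take $J=\lceil32M/(c_1\delta^2)\rceil$. The lower bound for $\Theta$ forces

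$$
\varepsilon\ge\frac{c_1\delta^2}{64MJ}\,\gamma .
$$

The claimed bound thus holds at one of the levels $\alpha=i/J$, $1\le i\le J$. ∎
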